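\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\1{{\bf 1}}
\def\RR{\mathbb{R}}
\def\F{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On recursive threshold estimation for nonlinear TAR processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes estimator of the threshold in a nonlinear autoregression converges at
the rate $n$. We ask whether this rate is available to a recursion which keeps
only its current estimate and corrects it by an arbitrary time dependent function
of the prediction error and of the position of the regressor relative to the
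estimate. The answer depends on the jumps of the limit compound Poisson process.
For Gaussian innovations the jumps are unbounded and the rate $n$ is attainable in
probability. For Laplace innovations they are bounded and the best polynomial rate
is $n^{2/3}$. In mean square the best polynomial rate is $n^{2/3}$ in both cases.
\end{abstract}

\section{Introduction}

A nonlinear threshold autoregression (TAR) with two regimes is the Markov chain
\begin{equation}\label{model}
X_{j+1}=m(X_j,\theta)+\eps_{j+1},\qquad
m(x,\theta)=h(x)\1_{\{x<\theta\}}+g(x)\1_{\{x\ge\theta\}} .
\end{equation}
The functions $h,g$ and the density $f$ of the i.i.d.\ innovations are known, and
the threshold $\theta\in\Theta=(\alpha,\beta)$ is not. For linear regimes, Chan
\cite{Ch93} showed that the least squares estimator has the rate $n$, and the
Bayes estimator was treated in \cite{ChK}. Chigansky and Kutoyants \cite{CK}
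proved that in the general model \eqref{model} the Bayes estimator converges at
the rate $n$, together with all its moments. Its limit law is a functional of a
two-sided compound Poisson process with the jumps
\begin{equation}\label{jumps}
\ln\frac{f(\eps_1\pm\delta(\theta))}{f(\eps_1)},\qquad \delta:=g-h .
\end{equation}
Their two examples are the Gaussian and the Laplace densities. Recent work on
related models includes \cite{BHR} and \cite{GHH}.

These estimators are computed from the stored sample. In regular problems storage
is unnecessary, since a Robbins--Monro recursion driven by the score attains the
optimal rate (see \cite{NK}). We ask whether the same is true for the threshold.
By a {\it recursion} we mean a sequence
\begin{equation}\label{rec}
\theta_{n+1}=\Pi\Big(\theta_n+G_n\big(X_{2n}-\theta_n,\;
X_{2n+1}-m(X_{2n},\theta_n),\;\omega_n\big)\Big),\quad n\ge1 .
\end{equation}
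Here $\Pi$ is the projection on $[\alpha,\beta]$, the initial value
$\theta_1\in[\alpha,\beta]$ is fixed, and $\omega_n$ are i.i.d.\ uniform on $[0,1]$
and independent of the data. The $G_n(v,y,\omega)$ are arbitrary Borel functions
which vanish for $|v|>R$, where $R$ is any fixed number. They need not be smooth
or centered, and their dependence on $n$ is unrestricted. For a smooth transition
$m(x,\theta)=m_0(x-\theta)$, the classical scoring recursion corresponds to
$G_n=Cn^{-1}m_0'(v)f'(y)/f(y)$.

Some structure is needed to make the question meaningful, because an unrestricted
measurable update can store the whole sample in the remote digits of $\theta_n$.
This is why $G_n$ sees the estimate only through the difference $X_{2n}-\theta_n$
and the prediction error. For the same reason the pairs of observations in
\eqref{rec} are disjoint: if the estimate were chosen after seeing the next
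regressor, their difference could serve as memory.

We work under the following conditions.
\begin{enumerate}
\item[{\bf (a1)}] The interval $\Theta$ is bounded, $h$ and $g$ are continuous,
and $\delta$ has no zeros in $[\alpha,\beta]$.
\item[{\bf (a2)}] The density $f$ is positive, continuous and of bounded variation.
\item[{\bf (a3)}] For each $\theta$ the chain is stationary, with marginal density
$\varphi(\cdot,\theta)$. These marginal laws form a tight family, and there are $C$
and $\gamma\in(0,1)$ such that for all Borel $|\psi|\le1$
$$
\Ex_\theta\big|\Ex_\theta(\psi(X_j)|X_0)-\Ex_\theta\psi(X_0)\big|\le C\gamma^j .
$$
\end{enumerate}
The mixing inequality is the one used in \cite{CK}. Condition (a3) holds, for
instance, if $\Ex|\eps_1|<\infty$ and $|h(x)|\vee|g(x)|\le a|x|+b$ with $a<1$
(see \cite{MT}).

Let $f^*(y)$ and $f_*(y)$ be the maximum and the minimum of $f(y+z)$ over
$z\in\{0\}\cup\{\pm\delta(x):\alpha\le x\le\beta\}$. We distinguish three
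properties of the noise.
\begin{enumerate}
\item[{\bf (U)}] For one of the two signs and every $\eta>0$ there is a Borel set
$A$ with
$$0<\Pb(\eps_1\in A)\le\eta\inf_{x\in\Theta}\Pb\big(\eps_1\pm\delta(x)\in A\big).$$
\item[{\bf (B)}] The ratio $f^*/f_*$ is bounded.
\item[{\bf (C)}] $\int (f^*)^2/f_*\,dy<\infty$.
\end{enumerate}
Property (B) says that the jumps \eqref{jumps} are uniformly bounded, and it
implies (C). Property (U) is a uniform version of their unboundedness. We call a
recursion {\it consistent} if $\theta_n\to\theta$ in $\Pb_\theta$-probability for
all $\theta\in\Theta$. Below, $(s_n)$ is a positive nonincreasing sequence.

\begin{theorem}\label{T1}
Assume (a1)--(a3).
\begin{enumerate}
\item[(i)] Under (U) there is a recursion for which $n(\theta_n-\theta)$ is bounded
in $\Pb_\theta$-probability for every $\theta\in\Theta$.
\item[(ii)] Under (B), if a recursion is consistent and $(\theta_n-\theta)/s_n$ is
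bounded in $\Pb_\theta$-probability for at least one $\theta\in\Theta$, then
$\sum_n s_n^{3/2}=\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Assume (a1)--(a3).
\begin{enumerate}
\item[(i)] There is a recursion with $\Ex_\theta|\theta_n-\theta|^p=O(n^{-2p/3})$
for all $\theta\in\Theta$ and $p>0$.
\item[(ii)] Under (C), if a recursion is consistent and
$\Ex_\theta(\theta_n-\theta)^2\le s_n^2$ for all $n$ and at least one
$\theta\in\Theta$, then $\sum_n s_n^{3/2}=\infty$.
\end{enumerate}
\end{theorem}

Thus the error $n^{-2/3}$ is always attainable, whereas the lower bounds exclude
$n^{-2/3}/\ln n$, even at a single point. The loss comes from the requirement that
the estimate be accurate at all times, as the next statement shows.

\begin{proposition}\label{P1}
Under (a1)--(a3) there is a recursion with $\Ex_\theta|\theta_N-\theta|^p=O(N^{-p})$
along $N=2,4,8,\dots$, for all $\theta\in\Theta$ and $p>0$.
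\end{proposition}

\begin{remark}\label{R1}
If $\delta$ is constant on $\Theta$, exactly one of (U) and (B) holds. Indeed, if
(B) fails, one of the ratios $f(y\mp\delta)/f(y)$ is unbounded, and its upper level
sets serve as $A$. So in this case {\it the rate $n$ is attainable in probability
if and only if the jumps \eqref{jumps} are unbounded}.

The same holds for any $\delta$, provided $f$ is $C^1$ outside a compact set and
$|f'/f|$ has limits, possibly infinite, at $\pm\infty$. Two finite limits give (B).
An infinite limit gives (U), with $A$ a unit interval far in the corresponding
tail. The densities proportional to $e^{-|y/\sigma|^a}$ also satisfy (C), since
$(f^*)^2/f_*=\exp(-|y/\sigma|^a(1+o(1)))$. The best polynomial rates for them are
therefore
\begin{center}
\begin{tabular}{l|cc}
 & in probability & in mean square\\ \hline
$a>1$, e.g.\ Gaussian & $n$ & $n^{2/3}$\\
$0<a\le 1$, e.g.\ Laplace & $n^{2/3}$ & $n^{2/3}$
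\end{tabular}
\end{center}
The logistic and Student densities belong to the second row.
\end{remark}

We know of no earlier results on optimal recursive rates for a threshold.
Recursions for the regime coefficients of TAR models appear in \cite{AG}, and
stochastic approximation with discontinuous updates is studied in \cite{CKRS}. Two
of our ideas come from other fields. The distinction between bounded and unbounded
likelihood ratios, and the device of moving only on rare and highly informative
events, go back to the work of Cover \cite{Cov} and Hellman and Cover \cite{HC} on
testing with finite memory (see the survey \cite{BOS}). Halving the steps in
stages, and the advantage of a known horizon for the last iterate, are familiar in
stochastic convex optimization \cite{GKKN}. The loss from an unknown horizon proved
there is a factor depending on the condition number. Here it is a power of $n$.

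\section{The Proofs}

Informally, the exponent $2/3$ arises as follows. Let $\sigma_n^2$ be the variance
of the $n$-th step. An error of size $s$ affects a fraction of order $s$ of the
observations, so by the Cauchy--Schwarz inequality the restoring drift is at most
of order $\sigma_n\sqrt s$. It balances the noise only if
$s\cdot\sigma_n\sqrt s\gtrsim\sigma_n^2$, that is, $\sigma_n\lesssim s^{3/2}$. On the
other hand, early mistakes are corrected only if $\sum\sigma_n=\infty$. Under (U)
one can make large steps on a lattice and undo the wrong ones quickly and exactly.
Such steps spoil the mean square error, but not the rate in probability.

\begin{remark}
We fix $\theta$ and drop it from $\Pb$, $\Ex$ and $\varphi$. Put
$d=(\theta-\alpha)\wedge(\beta-\theta)$,
$$
\Delta_n=\theta_n-\theta,\quad W_n=X_{2n-1},\quad
\F_n=\sigma(X_0,\dots,X_{2n-1},\omega_1,\dots,\omega_{n-1}),
$$
and let $\xi_n$ be the triple of arguments of $G_n$ in \eqref{rec}. We write
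$\Ex(V;\Omega)=\Ex V\1_\Omega$. Positive constants $c,C$ do not depend on the time
or stage indices. By (a2) and the invariance equation, $\varphi$ is bounded,
continuous and positive.
\end{remark}

\subsection{Preliminaries}

Choose $x_0$ so that $\Pb_\theta(|X_0|\le x_0)\ge3/4$ for all $\theta$, and let
$I_n=\1_{\{|W_n|\le x_0\}}$. Given $\F_n$, the density of $\xi_n$ is
\begin{equation}\label{pi}
\pi_n(v,y)=f\big(x-m(W_n,\theta)\big)\,f\big(y+m(x,\theta_n)-m(x,\theta)\big),
\quad x=\theta_n+v .
\end{equation}
The prediction error equals $\eps_{2n+1}+\sgn(\Delta_n)\delta(X_{2n})$ if $X_{2n}$
lies between $\theta$ and $\theta_n$, and $\eps_{2n+1}$ otherwise. In particular,
\begin{equation}\label{pib}
c\,I_nf_*(y)\le\pi_n(v,y)\le Cf^*(y),\qquad |v|\le R .
\end{equation}

Let $\ell=\lceil n^{1/4}\rceil$, and let $\cE_n$ be the event that every $\ell$
consecutive integers in $[1,n]$ include at least $\ell/2$ indices with $I_j=1$. By
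(a3) and the Markov property, $(I_j)$ is strongly mixing at a geometric rate. For a
bounded stationary sequence with this property,
$\Ex|\sum_{j\le\ell}(I_j-\Ex I_j)|^{2q}\le C_q\ell^q$ for all $q\ge1$ \cite{Yok}.
Hence
\begin{equation}\label{En}
\Pb(\cE_n^c)=O(n^{-q})\quad\text{for every }q .
\end{equation}
The next lemma handles a drift which acts only when $I_j=1$.

\begin{lemma}\label{L1}
Let $k\le l\le n$ and let $V_j\ge0$ be adapted, with
\begin{equation}\label{drift}
\Ex(V_{j+1}|\F_j)\le e^{-a_j(I_j-1/4)}V_j+b_j,\qquad k\le j<l,
\end{equation}
for numbers $b_j>0$ and $C_0n^{-1/4}\ge a_k\ge a_{k+1}\ge\dots>0$. Put
$\Gamma_j=\exp(-\frac14\sum_{i=j}^{l-1}a_i)$. Then for $\Omega\in\F_k$
$$
\Ex(V_l;\Omega\cap\cE_n)\le e^{C_0}\Big(\Gamma_k\Ex(V_k;\Omega)
+\sum_{j=k}^{l-1}b_j\Gamma_{j+1}\Big).
$$
If $a_j=a$ and $b_j=b$, the last sum is at most $Cb/a$.
\end{lemma}

\begin{proof}
Let $\Lambda_j=e^{-a_j(I_j-1/4)}$ and $\chi_j=V_{j+1}/(\Lambda_jV_j+b_j)$. Then
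$\Ex(\chi_j|\F_j)\le1$ and
$$
V_l=V_k\prod_{i=k}^{l-1}\chi_i\Lambda_i
+\sum_{j=k}^{l-1}b_j\chi_j\prod_{i=j+1}^{l-1}\chi_i\Lambda_i .
$$
On $\cE_n$ the sum of $I_i-1/2$ over any interval is at least $-\ell/2$. Summation
by parts gives $\sum_{i=j}^{l-1}a_i(I_i-1/2)\ge-a_j\ell/2\ge-C_0$, that is,
$\prod_{i=j}^{l-1}\Lambda_i\le e^{C_0}\Gamma_j$. Substitute this bound, drop the
indicator of $\cE_n$ and take expectations.
\end{proof}

\subsection{A recursion with the rate $n^{2/3}$}

We prove Theorem \ref{T2}(i). Let $y_0$ be the median of $f$, let $\sgn\delta$ be
the sign of $\delta$ on $\Theta$, and set $w_n=n^{-2/3}$ and
$$
G_n(v,y,\omega)=-\Big(w_n\1_{\{|v|\le w_n\}}
+\frac Mn\1_{\{|v|\le\beta-\alpha\}}\Big)\sgn\delta\,\sgn(y-y_0).
$$
Only the regressors between $\theta$ and $\theta_j$ contribute to the conditional
mean of $\zeta_j=G_j(\xi_j)$. By \eqref{pi},
$$
\sgn(\Delta_j)\Ex(\zeta_j|\F_j)\le
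-c_0I_j\big(w_j(|\Delta_j|\wedge w_j)+M|\Delta_j|/j\big),
$$
where $c_0>0$ depends neither on $M$ nor on $\theta$. Take $M=4/c_0$. We also have
$|\zeta_j|\le Cw_j$, $\Ex(\zeta_j^2|\F_j)\le Cj^{-2}$ and
$|\Delta_{j+1}|\le|\Delta_j+\zeta_j|$.

We start with a rough bound. For an integer $q\ge1$, Taylor's formula and Young's
inequality give
\begin{align*}
\Ex(\Delta_{j+1}^{2q}|\F_j)&\le(1-8qI_j/j)\Delta_j^{2q}
+Cj^{-2}\big(\Delta_j^{2q-2}+j^{1-q}\big)\\
&\le\big(1+(1-8qI_j)/j\big)\Delta_j^{2q}+Cj^{-q-1}.
\end{align*}
So \eqref{drift} holds with $a_j=8q/j$, and $\Gamma_j\le(j/l)^{2q}$. Lemma \ref{L1}
with $k=\lceil\sqrt n\,\rceil$ and $l=\lceil n/2\rceil$ yields
$\Ex(\Delta_l^{2q};\cE_n)\le Cn^{-q}$. As $q$ is arbitrary, the complement of
$\Omega=\{|\Delta_l|\le n^{-5/12}\}$ has probability $O(n^{-q})$ for every $q$.

Now let $w=w_n$ and $V_j=\cosh(\kappa\Delta_j/w)$, where $\kappa\in(0,1]$. For
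$l\le j<n$ we have $w\le w_j\le2w$, and hence
$$
\Ex(V_{j+1}|\F_j)\le V_j-\kappa c_0I_j(|\Delta_j|\wedge w)
\sinh(\kappa|\Delta_j|/w)+C\kappa^2wV_j ,
$$
with $C$ independent of $\kappa$. If $|\Delta_j|\ge w/\kappa$, the middle term is at
most $-\frac12\kappa c_0wI_jV_j$. Otherwise $V_j\le2$. Thus for small $\kappa$,
\eqref{drift} holds with $a=\kappa c_0w/2$ and $b=Cw$, and
$$
\Ex(V_n;\Omega\cap\cE_n)\le C\exp\big(n^{1/4}-cn^{1/3}\big)+C\le C .
$$
Since $\Delta_n$ is bounded, this and \eqref{En} give $\Ex|\Delta_n|^p=O(w_n^p)$.

\subsection{Recursions with the rate $n$}

We prove Proposition \ref{P1} and Theorem \ref{T1}(i) by one construction. For
Borel sets $A_k$, $k\ge0$, write
$$
p_k=\Pb(\eps_1\in A_k),\quad
q_k=\inf_{x\in\Theta}\Pb(\eps_1+\delta(x)\in A_k),\quad
r_k=\sqrt{p_kq_k},\quad \rho_k=\frac{p_k}{r_k}=\frac{r_k}{q_k}.
$$
We require $p_k\ge c/(k+1)$ and $\rho:=\sup_k\rho_k<1$. For Proposition \ref{P1}
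take $A_k=\{y:y\sgn\delta>0\}$. Under (U) we may assume that the sign is plus,
after reflecting $X_j\mapsto-X_j$ if necessary. Using each of the sets provided by
(U) for sufficiently many consecutive $k$, we then arrange in addition that
$\rho_k\to0$.

Let $N$ be a power of two and let $K$ be the largest integer with $2^K\le N^{3/4}$.
During the epoch $N\le j<2N$ we run the stages $k=K,K-1,\dots,0$. Stage $k$
occupies the times $t_k\le j<t_{k-1}$, where
$$
t_K=N,\qquad t_{k-1}-t_k=\big\lfloor N/(2(k+1)^2)\big\rfloor .
$$
These lengths add up to less than $N$, and we set $G_j=0$ at the remaining times.
In stage $k$, with $z_k=2^k/N\le N^{-1/4}$, let
$$
G_j(v,y,\omega)=z_k\1_{\{-2z_k/3\le v\le-z_k/3\}}
\big(\1_{\{\omega\le r_k/2\}}-\1_{\{\omega>1/2,\ y\in A_k\}}\big).
$$
From now on $N$ is large and $\cE=\cE_{2N}$. Note that
\begin{equation}\label{len}
z_kr_k(t_{k-1}-t_k)\ge c\,2^k/(k+1)^3 .
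\end{equation}

Let $2\lambda_j$ be the probability, given $\F_j$, that $X_{2j}-\theta_j$ falls in
$[-2z_k/3,-z_k/3]$. Then $cz_kI_j\le\lambda_j\le Cz_k$, and by \eqref{pi}
\begin{equation}\label{steps}
\begin{aligned}
&\Pb(G_j(\xi_j)=z_k|\F_j)=\lambda_jr_k,\\
&\Pb(G_j(\xi_j)=-z_k|\F_j)=\lambda_jp_k&&\text{if }\Delta_j\le z_k/3,\\
&\Pb(G_j(\xi_j)=-z_k|\F_j)\ge\lambda_jq_k&&\text{if }\Delta_j\ge2z_k/3 .
\end{aligned}
\end{equation}
Define $\kappa$ by $e^{-2\kappa}=\rho$. If the probabilities of an inward and an
outward step satisfy $P_{\rm out}\le\rho P_{\rm in}$, then
\begin{equation}\label{io}
P_{\rm in}(e^{-\kappa}-1)+P_{\rm out}(e^\kappa-1)\le-(1-\sqrt\rho)^2P_{\rm in}.
\end{equation}

\medskip\noindent{\it The end of the epoch.}
In stage $k$ let $V_j=\exp\big(\kappa\max(|\Delta_j|/z_k,1)\big)$. If
$|\Delta_j|\ge2z_k$, then \eqref{io} applies with $P_{\rm in}\ge\lambda_jr_k$, and
the projection can only decrease $V_{j+1}$. If $|\Delta_j|<2z_k$, then $V_j$ and
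$V_{j+1}$ are bounded, and $V$ increases with conditional probability at most
$Cz_kr_k$, because a left step from $\Delta_j>z_k/3$ does not increase it. So
\eqref{drift} holds with $a=cz_kr_k$ and $b=Cz_kr_k$. For $\Omega\in\F_{t_k}$ and
$t_k\le j\le t_{k-1}$ we obtain
\begin{equation}\label{stage}
\Ex(V_j;\Omega\cap\cE)\le Ce^{-cz_kr_k(j-t_k)}\Ex(V_{t_k};\Omega)+C .
\end{equation}

Let $\Omega_K$ be the sure event and $\Omega_k=\{|\Delta_{t_k}|\le2^{k/4}z_k\}$ for
$k<K$. For all $k\le K$ we have $|\Delta_{t_k}|\le C2^{k/3}z_k$ on $\Omega_k$. Hence
\eqref{len} and \eqref{stage} give $\Ex(V_{t_{k-1}};\Omega_k\cap\cE)\le C$, and so
$\Pb(\Omega_k\cap\cE\setminus\Omega_{k-1})\le C\exp(-c2^{k/4})$. Summing over the
stages,
\begin{equation}\label{Om}
\Pb\Big(\bigcup_{k'=k}^K\Omega_{k'}^c\Big)\le C\exp(-c2^{k/4})+\Pb(\cE^c).
\end{equation}
Between $t_k$ and $2N$ each step has size at most $z_k$ and is nonzero with
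conditional probability at most $Cz_k$. The number $\nu$ of nonzero steps therefore
satisfies $\Ex e^\nu\le\exp(C2^k)$, whence $\Pb(\nu>4^k)\le C\exp(-2^k)$. It follows
that for $k<K$
\begin{equation}\label{tail}
\Pb\Big(\max_{t_k\le j\le2N}N|\Delta_j|>2\cdot8^k\Big)
\le C\exp(-c2^{k/4})+\Pb(\cE^c).
\end{equation}
Since $8^{K-1}>N(\beta-\alpha)$, this covers the whole range of $N|\Delta_{2N}|$.
Together with \eqref{En}, it proves Proposition \ref{P1}.

\medskip\noindent{\it The early stages.}
Assume now that $\rho_k\to0$, and fix $k_0$. Call a quantity {\it negligible} if it
is at most $\eta(k_0)+o(1)$ as $N\to\infty$, uniformly in the time and stage
indices, where $\eta(k_0)\to0$ as $k_0\to\infty$. By Proposition \ref{P1}, whose
proof applies to the present sets $A_k$, the complement of
$\Omega^*=\{|\Delta_N|\le z_{k_0}/3\}$ has negligible probability. In view of
\eqref{tail} with $k=k_0$, it suffices to show that
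\begin{equation}\label{goal}
\Pb(\theta_j\ne\theta_N)\ \text{is negligible for }N\le j<t_{k_0}.
\end{equation}

Let $\tau$ be the first $j\ge N$ with $|\Delta_j|>d/2$. In a stage $k>k_0$ we have
$V_{t_k}\le\exp(\kappa N^{3/16})$ on $\Omega^*\cap\Omega_k$, whereas
$|\Delta_j|>d/2$ forces $V_j\ge\exp(cN^{1/4})$. By \eqref{stage}, \eqref{Om} and a
union bound over $j$, the probability $\Pb(\tau\le t_{k_0})$ is negligible.

The projection does not act before $\tau$. Hence in stage $k$ the number
$i_j=(\theta_j-\theta_N)/z_k$ is an integer. On $\Omega^*$, the inequality $i_j\ge1$
implies $\Delta_j\ge2z_k/3$, and $i_j\le0$ implies $\Delta_j\le z_k/3$. Put
$$
V_j^\pm=\big(e^{\pm\kappa i_j}-1\big)_+\1_{\Omega^*\cap\{j<\tau\}} .
$$
By \eqref{steps} and \eqref{io}, $V^+$ satisfies \eqref{drift} with $a=cz_kq_k$,
$b=Cz_kr_k$, and $V^-$ satisfies it with $a=cz_kr_k$, $b=Cz_kp_k$. In both cases
$b$ accounts for the steps from $i_j=0$, and $b/a=C\rho_k$. So for
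$\Omega\in\F_{t_k}$ and $t_k\le j\le t_{k-1}$,
\begin{multline}\label{home}
\Pb\big(\Omega\cap\Omega^*\cap\cE\cap\{j<\tau,\ \theta_j\ne\theta_N\}\big)\\
\le Ce^{-cz_kr_k(j-t_k)}\Ex(V^+_{t_k}+V^-_{t_k};\Omega)+C\rho_k .
\end{multline}
First take $\Omega=\Omega_k$ and $j=t_{k-1}$. On $\Omega_k\cap\Omega^*$ we have
$|i_{t_k}|\le C2^{k/3}$, so the right hand side is negligible by \eqref{len}. Thus
$\Pb(\theta_{t_k}\ne\theta_N)$ is negligible for $k_0\le k\le K$, the case $k=K$
being trivial. Next take $\Omega=\{\theta_{t_k}=\theta_N\}$. The right hand side of
\eqref{home} is then $C\rho_k$ throughout the stage. This proves \eqref{goal} and
Theorem \ref{T1}(i).

\subsection{The variance of the steps}\label{S4}

We turn to the lower bounds. Let \eqref{rec} be an arbitrary consistent recursion,
and assume (C). All integrals in $(v,y,\omega)$ are over
$[-R,R]\times\RR\times[0,1]$. Define
$$
d_n=\int\Big(|G_n|\wedge\frac d2\Big)f^*(y)\,dv\,dy\,d\omega,\qquad
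\|H\|^2=\int H^2f_*(y)\,dv\,dy\,d\omega .
$$

\begin{lemma}\label{L2}
$\sum_nd_n=\infty$.
\end{lemma}

\begin{proof}
Suppose not. Take $\theta'\ne\theta$ and put $\eta=|\theta'-\theta|/3$. By
\eqref{pib} under $\Pb_{\theta'}$, we have
$\Ex_{\theta'}(|\theta_{n+1}-\theta_n|\,|\F_n)\le Cd_n$. Choose $N$ with
$C\sum_{n\ge N}d_n\le\eta/2$ and $\Pb_\theta(|\theta_N-\theta|\le\eta)>0$. The
measures $\Pb_\theta$ and $\Pb_{\theta'}$ are equivalent on $\F_N$, so this event
also has positive $\Pb_{\theta'}$-probability. Given $\F_N$, with
$\Pb_{\theta'}$-probability at least $1/2$ the later steps have total length at most
$\eta$. On both events together, $|\theta_n-\theta'|\ge\eta$ for all $n\ge N$,
contrary to consistency at $\theta'$.
\end{proof}

Let $\pi^w(v,y)=f(\theta+v-m(w,\theta))f(y)$, which is \eqref{pi} with
$\theta_n=\theta$ and $W_n=w$. For $H$ vanishing on $|v|>R$,
\begin{equation}\label{CS}
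\int|H|f^*\le C\|H\|,\qquad
\Big|\int H\,(\pi_n-\pi^{W_n})\Big|\le C\|H\|\,|\Delta_n|^{1/2}.
\end{equation}
Both bounds follow from the Cauchy--Schwarz inequality and (C). For the second one,
note that the last factor in \eqref{pi} differs from $f(y)$ only for $v$ in an
interval of length $|\Delta_n|$, and that
$\int(f(x+\Delta_n)-f(x))^2dx\le C|\Delta_n|$ by (a2).

The steps need not be centered, so successive steps might cancel each other through
the dependence in the chain. The next lemma will exclude this. Write
$|u|_4=(\int u^4\varphi)^{1/4}$.

\begin{lemma}\label{L3}
For every $\eta>0$ there is $c_\eta>0$ such that, on $\{I_n=1\}$,
$$
\Var\big(H(\xi_n)+u(W_{n+1})\,\big|\,\F_n\big)\ge c_\eta\big(\|H\|^2-\eta|u|_4^2\big)
$$
for all bounded $u$ and all bounded $H$ vanishing on $|v|>R$. The function $H$ may
depend on $\theta_n$.
\end{lemma}

\begin{proof}
Let $a$ and $D$ be the conditional mean and variance. If
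$X_{2n}\in[\beta+R+1,\beta+R+2]$, then $H(\xi_n)=0$. On $\{I_n=1\}$ the conditional
density of $(X_{2n},W_{n+1})$ is bounded below on compact sets. Therefore
$\int_{-M}^M(u-a)^2\varphi\le C_MD$ for every $M$. The case $M=1$ gives
$a^2\le C(D+|u|_4^2)$, and the Cauchy--Schwarz inequality outside $[-M,M]$ yields
\begin{equation}\label{ua}
\int(u-a)^2\varphi\le C_M'D+C|u|_4^2\,\Pb(|X_0|>M)^{1/2}.
\end{equation}
We have $u(W_{n+1})=\tilde u(\xi_n)$, where
$\tilde u(v,y,\omega)=u(m(\theta_n+v,\theta_n)+y)$. By \eqref{pib},
$\|H+\tilde u-a\|^2\le CD$. Further, since $\varphi$ is invariant and bounded below
on compact sets,
$$
\int_{|x-\theta_n|\le R}f_*(w-m(x,\theta_n))\,dx\le
\int_{\alpha-R}^{\beta+R}f(w-m(x,\theta))\,dx\le C\varphi(w),
$$
so that $\|\tilde u-a\|^2\le C\int(u-a)^2\varphi$. Hence
$\|H\|^2\le CD+C\int(u-a)^2\varphi$, and it remains to take $M$ large in \eqref{ua}.
\end{proof}

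Consider a block $N\le n<2N$, where $N$ is a large power of two. Unmarked sums below
run over this block. Let $\Pi_t(z)=\Pi(t+z)-t$, and let $[z]_L$ be the projection of
$z$ on $[-L,L]$, where either $L=\infty$ or $L\le d/2$. Put
$$
H_n=[\Pi_\theta(G_n)]_L,\quad H_n'=[\Pi_{\theta_n}(G_n)]_L,\quad
\sigma_n=\|H_n\|,\quad \Sigma^2=\sum\sigma_n^2 .
$$
Then $S_n:=H_n'(\xi_n)=[\theta_{n+1}-\theta_n]_L$, and
\begin{equation}\label{HH}
|H_n'-H_n|\le(2/d)\,|\Delta_n|\,|H_n| .
\end{equation}
Indeed, if $|G_n|\wedge L\le d/2$, then $H_n'$ lies between $0$ and $H_n$, and equals
$H_n$ when $|\Delta_n|\le d/2$. Otherwise $|H_n|\ge d/2$ and
$|H_n'-H_n|\le|\Delta_n|$.

We use the Poisson equation, as is customary in stochastic approximation
\cite{BMP}. Let $\bar H_n(w)=\int H_n\pi^w$, $b_n=\Ex\bar H_n(W_n)$ and
$$
u_n(w)=\sum_{j=n}^{2N-1}\Ex\big(\bar H_j(W_j)-b_j\,\big|\,W_n=w\big),\qquad
\bar\sigma_n=\sum_{j=n}^{2N-1}\gamma^{(j-n)/4}\sigma_j ,
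$$
so that $u_{2N}=0$ and $\sum\bar\sigma_n^2\le C\Sigma^2$. By \eqref{CS} the $j$-th
term of $u_n$ is bounded by $C\sigma_j$, and by (a3) its $L^1(\varphi)$ norm is at
most $C\gamma^{j-n}\sigma_j$. Hence
\begin{equation}\label{u4}
|b_n|+|u_n|_4+|u_{n+1}|_4\le C\bar\sigma_n .
\end{equation}
Set
$$
T_n=\Delta_n+u_n(W_n),\qquad D_n=S_n-b_n+u_{n+1}(W_{n+1})-u_n(W_n).
$$
By the Markov property, $\Ex(D_n|\F_n)=\int H_n'\pi_n-\int H_n\pi^{W_n}$. So
\eqref{CS} and \eqref{HH} give
\begin{equation}\label{mean}
|\Ex(D_n|\F_n)|\le C\sigma_n|\Delta_n|^{1/2}.
\end{equation}
By consistency, the event $\{I_n=1,\ |\Delta_n|\le d/4\}$ has probability at least
$1/2$, and on it $\|H_n'\|\ge\sigma_n/2$. Lemma \ref{L3} and \eqref{u4} give
$\Ex\Var(D_n|\F_n)\ge c_\eta(\sigma_n^2/8-C\eta\bar\sigma_n^2)$. Taking $\eta$ small,
we get
\begin{equation}\label{var}
\sum\Ex\Var(D_n|\F_n)\ge c\,\Sigma^2 .
\end{equation}

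\subsection{The lower bound in mean square}

Suppose, contrary to Theorem \ref{T2}(ii), that the series of $s_n^{3/2}$ converges.
Then $Ns_N^{3/2}$ is summable over the powers of two. Take $s=s_N$ and $L=\infty$,
so that $T_{n+1}=T_n+b_n+D_n$. By \eqref{u4} and \eqref{mean},
\begin{align*}
\Var T_{n+1}&=\Ex\Var(D_n|\F_n)+\Var\big(T_n+\Ex(D_n|\F_n)\big)\\
&\ge\Ex\Var(D_n|\F_n)+\Var T_n-C(s+\bar\sigma_n)\sigma_n\sqrt s .
\end{align*}
Sum over the block, and use \eqref{var} and $\Var T_{2N}\le s^2$. The term
$C\sqrt s\sum\bar\sigma_n\sigma_n$ is $o(\Sigma^2)$, so for large $N$
\begin{equation}\label{key}
\Sigma^2\le Cs^2+Cs^{3/2}\sum\sigma_n .
\end{equation}
Since $\sum\sigma_n\le\sqrt N\,\Sigma$, this implies
$\Sigma\le C(s+\sqrt Ns^{3/2})$ and
\begin{equation}\label{sum}
\sum\sigma_n\le C\big(\sqrt N\,s+Ns^{3/2}\big).
\end{equation}
The second term is summable over the powers of two. So is the first, because
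$s=O(N^{-2/3})$. Finally $|G_n|\wedge d/2\le|H_n|$, so $d_n\le C\sigma_n$ by
\eqref{CS}. This contradicts Lemma \ref{L2}.

\subsection{The lower bound in probability}

Assume (B) and suppose, contrary to Theorem \ref{T1}(ii), that the series of
$s_n^{3/2}$ converges. Let $s=M_Ns_N$, where $M_N\to\infty$ so slowly that
$Ns^{3/2}$ is still summable over the powers of two. Then $\Delta_n=o_P(s)$. Here
and below the symbols $o$ and $o_P$ refer to $N\to\infty$ and are uniform over
$N\le n\le2N$. We apply Section \ref{S4} with $L=s$.

\medskip\noindent{\it Small steps.}
We first show that \eqref{key} remains valid. By (B), \eqref{pib} and \eqref{HH},
\begin{equation}\label{S2}
\Ex(S_n^2|\F_n)\le C\sigma_n^2,\qquad \Ex S_n^2\ge c\sigma_n^2 .
\end{equation}
Since $|S_n|\le s$ and $S_n=o_P(s)$, it follows that $\sigma_n=o(s)$. Therefore
$\bar\sigma_n=o(s)$ and $T_n=o_P(s)$.

Let $\Phi(z)=s^2\Phi_0(z/s)$, where $\Phi_0$ is a fixed even $C^2$ function,
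nondecreasing on $[0,\infty)$, equal to $z^2$ for $|z|\le2$ and constant for
$|z|\ge3$. In place of the variance we use
$$
Q_n=\min_a\Ex\Phi(T_n-a).
$$
Since $T_n=o_P(s)$, the minimum is attained at some $a_n=o(s)$. The variable
$U_n=T_n+b_n-a_{n+1}$ is $\F_n$-measurable and is $o_P(s)$. Put
$J_n=\theta_{n+1}-\theta_n-S_n$. If $J_n\ne0$, then $S_n=s\sgn J_n$. We have
$T_{n+1}-a_{n+1}=U_n+D_n+J_n$ and $Q_n\le\Ex\Phi(U_n)$. Hence
\begin{equation}\label{Q}
Q_{n+1}-Q_n\ge\Ex\,\Phi'(U_n)D_n+\Ex\,Y_n,
\end{equation}
where $Y_n=\Phi(U_n+D_n+J_n)-\Phi(U_n)-\Phi'(U_n)D_n$.

Note that $|\Phi'|\le Cs$, and that $\Phi'(U_n)\ne0$ implies
$|\Delta_n|\le4s+|u_n(W_n)|$. By \eqref{mean} and \eqref{u4},
$$
|\Ex\,\Phi'(U_n)D_n|\le Cs^{3/2}\sigma_n .
$$
Next, $|Y_n|\le C(D_n^2+S_n^2)$, because $|\Phi''|\le C$, $\Phi\le Cs^2$ and
$s^2\1_{\{J_n\ne0\}}\le S_n^2$. Let
$$
B_n=\{|U_n|>s/2\}\cup\{|D_n-S_n|>s/2\},
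$$
so that $\Pb(B_n)=o(1)$. Outside $B_n$ we have $|U_n+D_n|\le2s$ and
$(U_n+D_n)J_n\ge0$, and consequently $Y_n\ge D_n^2$. By \eqref{u4},
$\Ex(D_n-S_n)^4\le C\bar\sigma_n^4$. Using this and \eqref{S2},
\begin{align*}
\Ex(D_n^2+S_n^2;B_n)&\le C\Ex(S_n^2;|U_n|>s/2)+Cs^2\Pb(|D_n-S_n|>s/2)\\
&\qquad+C\Ex\big((D_n-S_n)^2;B_n\big)\\
&\le C\sigma_n^2\Pb(B_n)+C\bar\sigma_n^4/s^2+C\bar\sigma_n^2\Pb(B_n)^{1/2}
=o(\bar\sigma_n^2).
\end{align*}
Thus $\Ex Y_n\ge\Ex D_n^2-o(\bar\sigma_n^2)$. Summing \eqref{Q} over the block and
using \eqref{var} and $0\le Q_n\le Cs^2$, we obtain \eqref{key}, and hence
\eqref{sum}.

\medskip\noindent{\it Large steps.}
Let $\Psi(z)=(|z|-s/4)_+$. On $\{|\Delta_n|\le s/4\}$ we have $\Psi(\Delta_n)=0$ and
$$
\Psi(\Delta_{n+1})\ge\tfrac12\big(|G_n(\xi_n)|\wedge d/2\big)\1_{\{|G_n(\xi_n)|>s\}} .
$$
By \eqref{CS}, the set $\{|G_n|\le s\}$ contributes at most $C\sigma_n$ to $d_n$. So
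by (B) and \eqref{pib}, the conditional mean of the right hand side is at least
$cI_n(d_n-C\sigma_n)$. On the complementary event, whose probability is $o(1)$, the
conditional mean of $\Psi(\Delta_{n+1})-\Psi(\Delta_n)$ is at least $-Cd_n$.
Therefore, for large $N$,
$$
\Ex\Psi(\Delta_{n+1})-\Ex\Psi(\Delta_n)\ge c\,d_n-C\sigma_n ,
$$
and summation over the block gives
$$
c\sum d_n\le\Ex|\Delta_{2N}|-\Ex|\Delta_N|+s/4+C\sum\sigma_n .
$$
Now sum over the powers of two. The first two terms telescope and are bounded, and
the others are summable by \eqref{sum} and the choice of $s$. This contradicts Lemma
\ref{L2} and completes the proof of Theorem \ref{T1}.

\section{Discussion}

The lower bounds concern recursions \eqref{rec} whose running value is itself the
estimate. If one more number may be stored, one can run the recursion of Proposition
\ref{P1} and report its value at the last power of two. This gives the rate $n$ at
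all times and in all moments, for every $f$ satisfying (a2). For Laplace
innovations, a second stored number is thus worth a factor $n^{1/3}$ in accuracy, up
to logarithms. For Gaussian innovations it is worth the same factor in mean square,
but does not improve the rate in probability.

Several questions are not settled here. We have determined the exponents of the
optimal rates, but not the constants or a possible logarithmic factor at $n^{2/3}$.
Conditions (U) and (B) are complementary in the cases listed in Remark \ref{R1}, but
we do not claim this for densities with oscillating tails and nonconstant $\delta$.
Finally, it would be interesting to know which regularity of $G_n$ makes the lower
bounds valid for overlapping pairs of observations.

\end{document}
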